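\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\V{\mathcal V}
\def\1{\mathbf 1}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Quasi-MLE for long memory quadratic ARCH model\\ with vanishing volatility floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volatility of the long memory quadratic ARCH model has a floor $\omega$. At the boundary point $\omega=\gamma=0$ the floor disappears and the model becomes LARCH. We construct a quasi-maximum likelihood estimator from the observed sample alone and bound its error uniformly up to this boundary. The rate improves as the boundary is approached. For LARCH data, the floor and the memory parameter $0<d<1/2$ are estimated with error $O_p(\log^2 n/n)$. When the feedback coefficient is small, we show that these rates are optimal up to logarithms, and that the usual truncated QMLE reports a spurious floor of exact order $n^{d-1/2}$. The last two results rest on a linear small ball estimate for LARCH volatility.
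\end{abstract}

\noi {\it Keywords:} quadratic ARCH; LARCH; long memory; nonregular estimation; small ball probability

\section{Introduction}

Grublyt\.e, Surgailis and \v Skarnulis~\cite{gss} studied quasi-maximum likelihood (QML) estimation in the model
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t^2=\omega^2+Z_t^2+\gamma\sigma_{t-1}^2,\qquad
Z_t=a+\sum_{j=1}^\infty b_jr_{t-j},\qquad b_j=cj^{d-1},
\end{equation}
with i.i.d.\ noise $\zeta_t$ and parameter $\theta=(\gamma,\omega,a,d,c)$. This Generalized Quadratic ARCH (GQARCH) model goes back to \cite{dgs,gs}. For $\omega=\gamma=0$ and symmetric noise it is the Linear ARCH (LARCH) model of Robinson~\cite{rob}, whose long memory was established by Giraitis et al.~\cite{grs}. The main reason for passing from LARCH to GQARCH is the floor $\sigma_t\ge\omega$.

The theory in \cite{gss} keeps $\omega$ and $\gamma$ away from zero and assumes $\E|r_t|^5<\infty$. It gives the rate $n^{1/2}$ if the infinite past is known, and any rate below $n^{1/2-d}$ if only $r_1,\dots,r_n$ are observed. Positivity of $\omega$ is regarded there as essential for QML. The same paper reports, however, that the fitted $\omega$ was below $0.05$ for most of the real series examined. This raises two questions. What happens to QML as the floor vanishes? How small a floor can be told apart from no floor at all?

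For LARCH itself, zeros of the volatility have mainly been treated as an obstacle. Francq and Zako\"ian~\cite{fz} showed that the QMLE can be inconsistent and proposed weighted least squares. Beran and Sch\"utzner~\cite{bs} and Truquet~\cite{tru} smoothed the likelihood. Under long memory, the computable estimator of \cite{bs} has rate $n^{1/2-d}$ at best, and Sec.~5 of that paper asks how far this can be improved. The best published rate known to us is $n^{1/2}$, given by Bardet~\cite{bar} for a least squares estimator. A hint that more is possible is Remark~3 of \cite{bs}: with the infinite past known, an asymptotic variance may tend to zero as the smoothing is removed.

We show that the zeros are the most informative part of the sample, and that this information survives the loss of the infinite past. Put $\delta_n=\log^2n/n$ and $\rho_n=\omega+\sqrt\gamma+\delta_n$. Our estimator satisfies
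\begin{equation}\label{intro}
\widehat d_n-d=O_p\big(\sqrt{\rho_n\delta_n}\big),\qquad
|\widehat\omega_n^2-\omega^2|+|\widehat\gamma_n-\gamma|=O_p\big(\sqrt{\rho_n^3\delta_n}\big),
\end{equation}
uniformly down to $\omega=\gamma=0$. Thus the memory parameter of LARCH is estimable at rate $n/\log^2n$ for every $0<d<1/2$, and any floor of larger order than $\log^2n/n$ can be detected. The noise is assumed to have a positive sub-Gaussian density, but $r_t$ only needs a finite variance.

Three further results hold for $c$ below a constant $c^*$ that depends on $d$ and on the noise. First, LARCH volatility satisfies $\P(|Z_t|\le y)\le Cy$. Second, for $\gamma=0$ and Gaussian noise, the rates for $d$ and $\omega$ in \eqref{intro} are optimal up to logarithms. Third, if the unobserved past is simply replaced by zeros, as in \cite{bs,gss}, then QML finds in LARCH data a floor of exact order $n^{d-1/2}$, and we obtain its limit law. We do not know whether the restriction $c<c^*$ can be removed. The sufficient condition for $\E|r_t|^5<\infty$ in \cite{gss} is a restriction of the same type.

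The estimator replaces $a$ by a polynomial in time, which absorbs the unobserved past. A level parameter was used for a related purpose by Johansen and Nielsen~\cite{jn}, and time-varying intercepts appear in Baillie and Morana~\cite{bm}. Lemma~\ref{conc} is a martingale form of the usual argument for sieve likelihoods, see Wong and Shen~\cite{ws}. Fast rates caused by singularities are classical for i.i.d.\ data \cite{ih}. Averaging over one variable at a time, as in our small ball estimate, is familiar from the fractional moment method of Aizenman and Molchanov~\cite{am}.

Sec.~2 describes the stationary solution and states the small ball estimate. The estimators are defined in Sec.~3 and their properties are stated in Sec.~4. Sec.~5 contains the proofs.

\section{Stationary solution and its small values}

Let $\F_t=\sigma(\zeta_s,s\le t)$ and $B_2=\sum_jb_j^2$, and write $\|\cdot\|_p$ for the $L^p$-norm of a random variable. The following condition is in force throughout.

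\medskip
\noi{\bf Assumption (A)} \ The $\zeta_t$ are i.i.d.\ with unit variance and an even continuous density $f$, and $0<f(z)\le C_0e^{-z^2/C_0}$ for some $C_0$.

\begin{prop}{\rm(\cite{gs}; see also \cite[Sec.~2]{gss})}
If $\gamma\ge0$ and $B_2<1-\gamma$, then \eqref{model} has a unique stationary $\F_t$-adapted solution with finite variance. It is an ergodic martingale difference sequence, and $\E r_t^2=(\omega^2+a^2)/(1-\gamma-B_2)$.
\end{prop}

Define the $\F_{t-1}$-measurable variables
$$
x_t(i):=a+\sum_{j\ge1}b_{j+i}r_{t-j}\quad(i\ge0),\qquad
\Lambda_t:=1+\sup_{m\ge1}\frac{|r_{t-1}+\dots+r_{t-m}|}{m^{1/2+\mu}},\qquad \mu:=\frac{1-2d}4 .
$$
Then $x_t(0)=Z_t$ and $x_{t+1}(i)=x_t(i+1)+b_{i+1}r_t$. Doob's inequality on dyadic blocks gives $\E\Lambda_t^2\le C$. Summation by parts gives
\begin{equation}\label{abel}
\Big|\sum_{j\ge1}g_jr_{t-j}\Big|\le\Lambda_t\sum_{j\ge1}j^{1/2+\mu}|g_j-g_{j+1}|\qquad\text{if } j^{1/2+\mu}g_j\to0 .
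\end{equation}
In particular, $\sup_i|x_t(i)|\le C\Lambda_t$.

If $\omega=\gamma=0$, then $r_t=\zeta_t|Z_t|$. The variables $\zeta_t\,{\rm sign}\,Z_t$, with ${\rm sign}\,0:=1$, are again i.i.d.\ with density $f$. Hence $\{r_t\}$ has the law of the LARCH process $r_t=\zeta_tZ_t$, which is given by an orthogonal Volterra series \cite{grs}.

\begin{theorem}\label{ball}
For every $0<d<1/2$ there is $c^*=c^*(d,f)>0$ such that, for $0<c<c^*$, $a\ne0$ and $\omega=\gamma=0$,
\begin{equation}\label{ball1}
\E\,\frac{\Lambda_t^2}{|x_t(0)|+|x_t(1)|}<\infty\qquad\text{and}\qquad
\E\big[\Lambda_t^2\,\1(|Z_t|\le y)\big]\le Cy,\quad y>0 .
\end{equation}
\end{theorem}

Conditioning on the past does not prove this. The last innovation enters $Z_{t+1}$ with the factor $Z_t$, so during a run of small volatilities there is almost no fresh noise.

\section{QML estimators}

\noi{\bf Assumption (B)} \ The true value $\theta_0=(\gamma_0,\omega_0,a_0,d_0,c_0)$ lies in a compact set $\Theta$ on which $B_2<1-\gamma$, $0<a_1\le|a|\le a_2$ and
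\begin{equation}\label{box}
0\le\gamma\le\gamma_2<1,\quad 0\le\omega\le\omega_2,\quad 0<d_1\le d\le d_2<1/2,\quad 0<c_1\le c\le c_2 .
\end{equation}
The bounds are known, and $\omega_2>0$.

\medskip
Let $\V_q$ be the set of $\vartheta=(\gamma,\omega,\alpha,d,c)$ such that \eqref{box} holds and $\alpha$ is a polynomial of degree at most $q$ with $\sup_{[1/4,1]}|\alpha|\le a_2+1$. Put $\widetilde\sigma_t^2(\vartheta):=0$ for $t<n/4$. For $n/4\le t\le n$ put
$$
\widetilde\sigma_t^2(\vartheta):=\omega^2+\big(\alpha(t/n)+c\widetilde Y_t(d)\big)^2+\gamma\widetilde\sigma_{t-1}^2(\vartheta),\qquad
\widetilde Y_t(d):=\sum_{j=1}^{t-1}j^{d-1}r_{t-j}.
$$
The QML function is
$$
L_n(\vartheta):=\sum_{n/2<t\le n}\Big(\frac{r_t^2+n^{-2}}{S_t(\vartheta)}+\log S_t(\vartheta)\Big),\qquad S_t(\vartheta):=\widetilde\sigma_t^2(\vartheta)+n^{-2}.
$$
The term $n^{-2}$ is the device of \cite{bs}, here at a vanishing size that needs no tuning. We consider measurable minimizers
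$$
\widehat\vartheta_n:=\arg\min_{\V_{q_n}}L_n,\quad q_n:=\lceil8\log n\rceil,\qquad\text{and}\qquad
\widetilde\vartheta_n:=\arg\min_{\V_0}L_n .
$$
Both depend only on $r_1,\dots,r_n$. The second has a constant intercept. It is the version of the finite past QMLE of \cite{gss} that corresponds to our criterion and our closed parameter set. The polynomial in the first is motivated by the identity
\begin{equation}\label{R}
Z_t=a_0+R(t)+c_0\widetilde Y_t(d_0),\qquad R(t):=c_0\sum_{m\ge0}(t+m)^{d_0-1}r_{-m},
\end{equation}
in which $R$ decays slowly but is analytic. So $\widehat\alpha_n$ is fitted to $a_0+R$, and we treat it as a nuisance parameter.

\section{Main results}

Assumptions (A) and (B) hold in this section, and $\delta_n:=\log^2n/n$.

\begin{theorem}\label{rates}
(i) Let $\rho_n:=\omega_0+\sqrt{\gamma_0}+\delta_n$. Uniformly in $\theta_0\in\Theta$,
$$
\widehat c_n-c_0=O_p\big(\sqrt{\delta_n}\big),\qquad
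\widehat d_n-d_0=O_p\big(\sqrt{\rho_n\delta_n}\big),\qquad
|\widehat\omega_n^2-\omega_0^2|+|\widehat\gamma_n-\gamma_0|=O_p\big(\sqrt{\rho_n^3\delta_n}\big).
$$
In particular, $|\widehat d_n-d_0|+\widehat\omega_n+\widehat\gamma_n^{1/2}=O_p(\log^2n/n)$ in the LARCH model.

\smallskip
\noi(ii) Let $A_n\to\infty$, and reject the hypothesis $\omega_0=\gamma_0=0$ when $\widehat\omega_n^2+\widehat\gamma_n>A_n\delta_n^2$. The size of this test tends to $0$. Its power tends to $1$ uniformly over $\omega_0^2+\gamma_0\ge2A_n\delta_n^2$.
\end{theorem}

For $\gamma_0=0$, part (i) bounds the errors of both $\widehat d_n$ and $\widehat\omega_n$ by $O_p(\sqrt{\delta_n(\omega_0+\delta_n)})$. The lower bound has the same form.

\begin{theorem}\label{lower}
Let $\zeta_t$ be Gaussian. Fix $a\ne0$, $0<d<1/2$ and $0<c<c^*(d,f)$, and let $\theta_n=(0,\omega_n,a,d,c)$ with arbitrary $\omega_n\in[0,\omega_2]$. Put
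$$
v_n:=\sqrt{\underline\delta_n(\omega_n+\underline\delta_n)},\qquad\text{where }\ \underline\delta_n:=1/(n\log n),\ \text{ or }\ \underline\delta_n:=1/n\ \text{ if }\omega_n\equiv0 .
$$
There is $\kappa>0$ with the following property. If $\theta_n'$ is obtained from $\theta_n$ by adding $\kappa v_n$ to $\omega_n$ or to $d$, then for large $n$ the two laws of $(r_1,\dots,r_n)$ are at total variation distance at most $1/2$.
\end{theorem}

Consequently, at one of the two points, any estimator of the perturbed coordinate errs by at least $\kappa v_n/2$ with probability at least $1/4$. No test can consistently separate LARCH from a floor of size $\kappa/n$.

The next theorem shows that the polynomial cannot be dispensed with. Let $W$ be a standard Brownian motion, and set
$$
\mathcal R(u):=c_0\|r_0\|_2\int_0^\infty(u+v)^{d_0-1}dW(v),\qquad
\overline{\mathcal R}:=2\int_{1/2}^1\mathcal R(u)\,du,\qquad
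V:=2\int_{1/2}^1(\mathcal R(u)-\overline{\mathcal R})^2du .
$$
Since $\mathcal R(1)-\mathcal R(1/2)$ is a nondegenerate Gaussian variable, $V>0$ a.s.

\begin{theorem}\label{spur}
Let $\omega_0=\gamma_0=0$ and $c_0<c^*(d_0,f)$. Then $\widetilde\vartheta_n$ is consistent, and
$$
n^{1/2-d_0}\big(\widetilde\omega_n,\ \widetilde\gamma_n^{1/2},\ \widetilde d_n-d_0\big)\ \stackrel{law}{\longrightarrow}\ \big(\sqrt V,\,0,\,0\big).
$$
\end{theorem}

In other words, the fitted floor behaves like the standard deviation of the omitted term $R(t)$ over the estimation window.

The proofs of Theorems \ref{rates} and \ref{spur} use four lemmas. Sums over $t$ run over $n/2<t\le n$ unless stated otherwise. Put $S_t:=\sigma_t^2+n^{-2}$, $Q_t(\vartheta):=S_t/S_t(\vartheta)$, $\chi_t:=(r_t^2+n^{-2})/S_t$ and $\psi(Q):=Q-1-\log Q$. Up to a term free of $\vartheta$, $L_n$ equals
$$
D_n(\vartheta):=\sum_t\big\{\psi(Q_t(\vartheta))+(\chi_t-1)(Q_t(\vartheta)-1)\big\}.
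$$
For $M\ge2$ let $\psi_M:=(1-1/M)\min(\psi,M)$ and $H_{n,M}(\vartheta):=\sum_t\psi_M(Q_t(\vartheta))$. Finally, let
$$
\Delta_\rho(\vartheta):=\frac{(c-c_0)^2}{\rho}+\frac{(d-d_0)^2}{\rho^2}+\frac{(\omega^2-\omega_0^2)^2+(\gamma-\gamma_0)^2}{\rho^4}.
$$

\begin{lem}\label{approx}
$\P(D_n(\widehat\vartheta_n)\le1)\to1$ uniformly in $\theta_0\in\Theta$.
\end{lem}

\begin{lem}\label{conc}
For each $M\ge2$ there is $C_M$ such that, with probability tending to $1$ uniformly in $\theta_0\in\Theta$,
$$
H_{n,M}(\vartheta)\le D_n(\vartheta)+C_M\log^2n\qquad\text{for all }\vartheta\in\V_{q_n}.
$$
\end{lem}

\begin{lem}\label{ident}
For each $\eta>0$ there are $\kappa>0$, $C$ and $n_0$ such that, for $n\ge n_0$, $\theta_0\in\Theta$ and $\omega_0+\sqrt{\gamma_0}+1/n\le\rho\le\omega_2+2$, with probability at least $1-\eta$,
$$
H_{n,2}(\vartheta)\ge\kappa n\rho\min(1,\Delta_\rho(\vartheta))-C\log^2n\qquad\text{for all }\vartheta\in\V_{q_n}.
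$$
\end{lem}

For the last lemma put $\tau_n:=n^{d_0-1/2}$ and $\dot Y_t:=\sum_{j\ge2}j^{d_0-1}(\log j)r_{t-j}$. The vector $X_t:=(Z_{t-1},\dot Y_t,\Lambda_{t-1})$ is $\F_{t-2}$-measurable. Let $p_t$ be the value at $0$ of the conditional density of $Z_t$ given $\F_{t-2}$.

\begin{lem}\label{occ}
Under the conditions of Theorem~\ref{spur}, $p_0>0$ a.s.\ and $\E p_0<\infty$. If $\varphi(u,z,X)$ is bounded, continuous, and zero for $z$ outside a bounded set, then
$$
\frac1{n\tau_n}\sum_t\varphi\Big(\frac tn,\frac{Z_t}{\tau_n},X_t\Big)\ \to_p\ \int_{1/2}^1\!\int_\R\E[p_0\varphi(u,z,X_0)]\,dz\,du .
$$
\end{lem}

\section{Proofs}

For a polynomial $P$, let $\|P\|$ be the largest modulus of its coefficients. For $\mathbf A,\mathbf B\in\R^2$, let $\mathbf A\wedge\mathbf B$ be their determinant. We begin with three elementary inequalities. Let $p\ge0$ and $0<\epsilon\le1/2$. Let $\phi\ge0$ be even and nonincreasing on $(0,\infty)$, and let $P$ be affine in each of its $k$ variables. Then
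\begin{align}
\E\big[(1+|\zeta_0|)^p\phi(A+B\zeta_0)\big]&\le\frac{C_p}{|A|+|B|}\int_\R\phi,\label{I1}\\
\E\big[(1+|\zeta_0|)^p|\mathbf A+\zeta_0\mathbf B|^{-1}\big]&\le C_p\,\epsilon^{-1}|\mathbf B|^{2\epsilon-1}|\mathbf A\wedge\mathbf B|^{-\epsilon},\label{I2}\\
\E|P(\zeta_1,\dots,\zeta_k)|^{-\epsilon}&\le C^{k\epsilon}\|P\|^{-\epsilon}.\label{I3}
\end{align}
It suffices to check \eqref{I1} for $\phi=\1_{[-y,y]}$, which confines $\zeta_0$ to an interval of length $2y/|B|$. This settles the case $|A|\le|B|$. If $|A|>|B|$, then either $y\ge|A|/2$ and the bound is trivial, or $(1+|z|)^pf(z)\le C_p|B/A|$ on that interval. For \eqref{I2}, split $\mathbf A+z\mathbf B$ into components parallel and orthogonal to $\mathbf B$. This gives $|\mathbf A+z\mathbf B|\ge(|\mathbf B||z-z_0|)^{1-\epsilon}(|\mathbf A\wedge\mathbf B|/|\mathbf B|)^\epsilon$ for some $z_0$. Finally, \eqref{I1} implies \eqref{I3} for $k=1$, $\epsilon=1/2$. Jensen's inequality extends it to smaller $\epsilon$, and induction to all $k$.

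\medskip
\noi{\it Proof of Theorem \ref{ball}.} We may take $a=1$ and $r_t=\zeta_tZ_t$. Let $c$ be so small that $B_2\le1/2$. In Steps 1--5, constants depend only on $d$ and $f$, and not on $c$. Note that
\begin{equation}\label{Lam}
\Lambda_{t+1}\le\Lambda_t+|r_t|\le C(1+|\zeta_t|)\Lambda_t .
\end{equation}
Since $Z_{t+1}=x_t(1)+cx_t(0)\zeta_t$, the second claim in \eqref{ball1} follows from the first by \eqref{Lam} and \eqref{I1}.

To prove the first claim, start the process with $r_t=0$ for $t<0$, so that $x_0\equiv1$. With $\beta:=b_2/b_1=2^{d-1}$, define
$$
\ell_1(x):=x(1),\qquad\ell_2(x):=x(2)-\beta x(1),\qquad\ell_3(x):=x(3)-\beta x(2),
$$
$$
e_T:=\max_{i=1,2,3}\E\big[\Lambda_T^2\,|(Z_T,\ell_i(x_T))|^{-1}\big].
$$
We show that $\sup_Te_T<\infty$. This suffices by Fatou's lemma. Indeed, moving the starting time to $-\infty$ gives partial sums of the Volterra series, which converge in $L^2$, and $\Lambda_t$ is a lower semicontinuous function of the returns.

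\smallskip
{\it Step 1: a one-step bound.} We claim that for $0<\epsilon\le1/2$ and $s\ge0$,
\begin{equation}\label{local}
\Phi_s(\epsilon):=\E\big[\Lambda_s^2|Z_s|^{\epsilon-1}|\ell_2(x_s)|^{-\epsilon}\big]\le\frac C{c\epsilon}\max_{s'\le s}e_{s'} .
\end{equation}
This is clear for $s=0$. For $s\ge1$ put $x=x_{s-1}$ and $\kappa_0=3^{d-1}-4^{d-1}\in(0,1)$. Then
$$
U:=Z_s=\ell_1(x)+cx(0)\zeta_{s-1},\qquad U':=\ell_2(x_s)/\kappa_0=\ell_3(x)/\kappa_0+cx(0)\zeta_{s-1},
$$
so $y:=|U-U'|/2$ does not depend on $\zeta_{s-1}$. Let $\phi_\epsilon(u):=y^{-\epsilon}|u|^{\epsilon-1}\1(|u|<y)$, so that $\int\phi_\epsilon\le2/\epsilon$. Considering the cases $|U|<y$, $|U'|<y$ and $\min(|U|,|U'|)\ge y$, we get
$$
|U|^{\epsilon-1}|U'|^{-\epsilon}\le\phi_\epsilon(U)+\phi_{1-\epsilon}(U')+\frac4{|U|+|U'|}.
$$
Multiply by $\Lambda_s^2$ and take expectations. By \eqref{Lam} and \eqref{I1}, the first two terms contribute at most $Ce_{s-1}/(c\epsilon)$. The third contributes at most $4e_s$. This proves \eqref{local}.

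\smallskip
{\it Step 2: dependence on one innovation.} Fix $T$ and $\ell\in\{\ell_1,\ell_2,\ell_3\}$. Write $\mathbf y=(Z_T,\ell(x_T))$ and $\xi_j=\zeta_{T-j}$. The coefficient of $r_{T-j}$ in $\mathbf y$ is $\mathbf b_j=b_j(1,g(j))$. Here $g$ is $g_1$, $g_2-\beta g_1$ or $g_3-\beta g_2$, where $g_i(u):=(u/(u+i))^{1-d}$. We have $g_i'(u)=(1-d)iu^{-d}(u+i)^{d-2}$, and hence $g_{i+1}'/g_i'\ge27/32>\beta$ for $u\ge1$, $i=1,2$. Therefore $g'(u)\ge u^{-2}/C$, and
\begin{equation}\label{wedge}
|\mathbf b_{k-1}\wedge\mathbf b_k|\ge c^2k^{-4}/C,\qquad k\ge2 .
\end{equation}
For $T=1$ we have $\mathbf y=(1,g(\infty))+c\xi_1(1,g(1))$, which is bounded away from $0$. So $e_0,e_1\le C$, and from now on $T\ge2$.

Define $\mathbf G_j:=\mathbf b_j+\sum_{1\le i<j}\mathbf G_i\xi_ib_{j-i}$, and let $G_j$ be its first coordinate. These depend only on $\xi_1,\dots,\xi_{j-1}$. For $v\in\R^{k+1}$ put
$$
\mathbf A_k(v):=(v_k,v_{k+1})+\sum_{j=1}^{k-1}\mathbf G_j\xi_jv_{k-j}.
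$$
Then $\mathbf G_k=\mathbf A_k(h^k)$ with $h^k:=(b_1,\dots,b_k,b_kg(k))$. For $1\le k\le T$, iterating the LARCH equation back to time $T-k$ gives
\begin{equation}\label{expand}
\mathbf y=\mathbf A_k(v)+\xi_kx(0)\mathbf G_k,\qquad x:=x_{T-k},\quad v:=\big(x(1),\dots,x(k),\ell(x(k+\cdot))\big).
\end{equation}
The case $k=T$ yields $Z_T=1+\sum_{j\le T}G_j\xi_j$.

Fix $p:=12/\mu$. For martingale differences $Y_i$, Burkholder's inequality \cite{bur} and Minkowski's inequality give $\|\sum Y_i\|_{4p}^2\le C\sum\|Y_i\|_{4p}^2$. Also, $\sum_{i<j}b_i^2b_{j-i}^2\le8B_2b_j^2$. By induction, for small $c$,
\begin{equation}\label{Gmom}
\|G_j\|_{4p}\le2b_j,\qquad j\ge1 .
\end{equation}
Now use $\Lambda_T\le\Lambda_{T-k}+\sum_{j\le k}|\xi_jZ_{T-j}|$, expand each $Z_{T-j}$ back to time $T-k$ as in \eqref{expand}, and recall that $|x(i)|\le C\Lambda_{T-k}$. With \eqref{Gmom} this gives
\begin{equation}\label{Xi}
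\Lambda_T\le\Lambda_{T-k}(1+|\xi_k|)\,\Xi_k,\qquad\|\Xi_k\|_8\le Ck^2,
\end{equation}
where $\Xi_k$ depends only on $\xi_1,\dots,\xi_{k-1}$.

\smallskip
{\it Step 3: nondegeneracy.} Regard $P_k(v):=\mathbf A_k(v)\wedge\mathbf G_k$ as a polynomial in $\xi_1,\dots,\xi_{k-1}$. Both factors are affine in $\xi_j$ with slope parallel to $\mathbf G_j$, so $P_k(v)$ is affine in each variable. We claim that, for the maximum norm on $\R^{k+1}$ and all $v$,
\begin{equation}\label{dist}
{\rm dist}(v,\R h^k)\le m_k\|P_k(v)\|,\qquad\log m_k\le Ck^2/c .
\end{equation}
For $k=1$ take $m_1=1/c$. Let $k\ge2$. Adding a multiple of $h^k$ to $v$ changes neither side, so we may assume $v=(0,v')$. Then $\mathbf A_k(v)=\mathbf A_{k-1}(v')$, and the coefficient of $\xi_{k-1}$ in $P_k(v)$ is $cP_{k-1}(v')$. By induction, $v'=yh^{k-1}+v''$ with $y\in\R$ and $|v''|\le m_{k-1}\|P_k(v)\|/c$. The constant term of $P_k(v)$ is $y\,\mathbf b_{k-1}\wedge\mathbf b_k+O(|v''|)$. By \eqref{wedge}, $|y|\le Cc^{-2}k^4(\|P_k(v)\|+|v''|)$. So we may take $m_k=C(k/c)^4m_{k-1}$, and \eqref{dist} follows.

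For $k\ge2$ and $v$ as in \eqref{expand}, we have $\ell_2(x)=v_2-\beta v_1$. This functional vanishes at $h^k$, so $|\ell_2(x)|\le2m_k\|P_k(v)\|$. The constant $m_k$ is very large, and we compensate by using the small exponent $\epsilon_k:=c/(4k^2)$. From \eqref{I3} and \eqref{dist},
\begin{equation}\label{Pneg}
\E\big[|P_k(v)|^{-2\epsilon_k}\,\big|\,\F_{T-k-1}\big]\le C|\ell_2(x)|^{-2\epsilon_k}.
\end{equation}

\smallskip
{\it Step 4: a small value of $Z_T$ requires a rare event.} We claim that
\begin{equation}\label{cover}
\1(|Z_T|<1/10)\le\sum_{k=2}^Tw_k(1+|\xi_k|)^{p+1}|G_k|^{1-2\epsilon_k},\qquad\|w_k\|_4\le Cc^{p-1}k^{2-\mu p},
\end{equation}
where $w_k\ge0$ depends only on $\xi_1,\dots,\xi_{k-1}$.

Divide $\{2,\dots,T\}$ into the blocks $2^m\le k<2^{m+1}$, $m\ge1$. On the $m$th block put $\eta_k=\eta2^{-m\mu}$ and $N_k=\sum_{j=2^m}^kG_j\xi_j$, where $\eta$ is defined by $2\eta\sum_{m\ge1}2^{-m\mu}=1/10$.

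Suppose that the sum of $G_j\xi_j$ over some block exceeds $2\eta_k$ in modulus. The terms of this block with $|G_j\xi_j|<\eta_j/j$ contribute at most $\eta_k$. The last of the remaining indices therefore satisfies
$$
|G_k\xi_k|\ge\eta_k/k\qquad\text{and}\qquad|N_k|\ge\eta_k .
$$
Let $U_k:=|N_k-G_k\xi_k|+|G_k|$, so that $|N_k|\le U_k(1+|\xi_k|)$. With $w_k:=(U_k/\eta_k)^pk/\eta_k$, the $k$th term in \eqref{cover} is at least $1$ on the displayed event. By \eqref{Gmom} and Burkholder's inequality, $\|U_k\|_{4p}\le Cck^{-2\mu}$. This gives the stated bound on $w_k$.

If there is no such block and $|Z_T|<1/10$, then $|1+c\xi_1|<1/5$. Since $\beta<2^{-1/2}$, it follows that $|G_2|=c|\beta+c\xi_1|\ge c/11$. We cover this case by adding to $w_2$ the term $11c^{-1}\1(|c\xi_1|>4/5)$, whose $L^4$-norm is at most $Cc^{p-1}$. This proves \eqref{cover}.

\smallskip
{\it Step 5: recursion.} Multiply the $k$th term of \eqref{cover} by $\Lambda_T^2/|\mathbf y|$, and insert \eqref{expand} and \eqref{Xi}. Integrate first over $\xi_k$, using \eqref{I2} with $\mathbf B=x(0)\mathbf G_k$. The resulting factor $|\mathbf G_k|^{2\epsilon_k-1}|G_k|^{1-2\epsilon_k}$ is at most $1$. Next integrate over $\xi_1,\dots,\xi_{k-1}$, using H\"older's inequality and \eqref{Pneg}. The expectation of the term is thus at most
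$$
\frac C{\epsilon_k}\E\big[\Lambda_{T-k}^2|x(0)|^{\epsilon_k-1}w_k\Xi_k^2|P_k(v)|^{-\epsilon_k}\big]
\le\frac C{\epsilon_k}\|w_k\|_4\|\Xi_k\|_8^2\,\Phi_{T-k}(\epsilon_k).
$$
By \eqref{local} and $\mu p=12$,
$$
e_T\le10\,\E\Lambda_T^2+Cc^{p-4}\sum_{k\ge2}k^{10-\mu p}\max_{s<T}e_s\le C+Cc^{p-4}\max_{s<T}e_s .
$$
Choose $c^*$ so that the last factor $Cc^{p-4}$ is at most $1/2$ for $c<c^*$. Induction on $T$ gives $\sup_Te_T<\infty$. \hfill$\Box$

\medskip
In the next three proofs, all bounds are uniform in $\theta_0\in\Theta$. We use the event
$$\Omega_n:=\big\{\max_{1\le t\le n}(|r_t|+\sigma_t)\le n\big\},$$
whose probability is at least $1-C/n$.

\medskip
\noi{\it Proof of Lemma \ref{approx}.} By \eqref{abel}, the function $R$ in \eqref{R} is analytic on a neighbourhood of the disc $|t-5n/8|\le n/2$, and $|R|\le C\Lambda_1n^{-\mu}$ on this disc. Let $\alpha^*(t/n)$ be the Taylor polynomial of degree $q_n$ of $a_0+R(t)$ at $5n/8$. By Cauchy's estimates, its error on $[n/4,n]$ is at most $C\Lambda_1(3/4)^{q_n}\le C\Lambda_1n^{-2.3}$. Hence $\vartheta^*:=(\gamma_0,\omega_0,\alpha^*,d_0,c_0)$ belongs to $\V_{q_n}$ with probability tending to $1$. On $\Omega_n$, the triangle inequality in $\ell^2$ gives
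$$
|S_t(\vartheta^*)^{1/2}-S_t^{1/2}|\le C\Lambda_1n^{-2.3}+n\gamma_2^{n/8},\qquad n/2<t\le n .
$$
Since $S_t\ge n^{-2}$, we get $\max_t|Q_t(\vartheta^*)-1|=O_p(n^{-1.3})$. As $\E\chi_t=1$, it follows that $D_n(\vartheta^*)=o_p(1)$. \hfill$\Box$

\medskip
\noi{\it Proof of Lemma \ref{conc}.} We first find $\lambda=\lambda(M)\in(0,1/4]$ such that
\begin{equation}\label{mgf}
\E\exp\big(-\lambda\{\psi(Q)+(\zeta_0^2-1)(Q-1)\}\big)\le e^{-\lambda\psi_M(Q)},\qquad Q>0 .
\end{equation}
For $Q>1$, Jensen's inequality and the boundedness of $f$ bound the left side by
$$
Q^\lambda\big(\E e^{-\zeta_0^2(Q-1)/4}\big)^{4\lambda}\le\big(CQ/(Q-1)^2\big)^\lambda .
$$
This is at most $e^{-\lambda M}$ for $Q\ge Q_*$, where $Q_*$ depends on $M$ but not on $\lambda$. For $Q\le Q_*$ and small $\lambda$, Assumption (A) gives
$$\log\E e^{-\lambda(\zeta_0^2-1)(Q-1)}\le C\lambda^2(Q-1)^2\le\lambda\psi(Q)/M.$$
This proves \eqref{mgf}.

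Given $\F_{t-1}$, $\chi_t$ is a fixed convex combination of $\zeta_t^2$ and $1$. By Jensen's inequality, \eqref{mgf} therefore holds conditionally with $\chi_t$ and $Q_t(\vartheta)$ in place of $\zeta_0^2$ and $Q$. So for each fixed $\vartheta$,
\begin{equation}\label{tail}
\P\big(H_{n,M}(\vartheta)-D_n(\vartheta)\ge y\big)\le e^{-\lambda y}.
\end{equation}
Equip $\V_{q_n}$ with the maximum norm, using the supremum over $[1/4,1]$ for $\alpha$. It is a uniformly bounded subset of a normed space of dimension $q_n+5$, so it has an $n^{-12}$-net with at most $\exp(C\log^2n)$ points. On $\Omega_n$, each $S_t(\vartheta)$ is at least $n^{-2}$ and is $Cn^4$-Lipschitz in $\vartheta$. Hence $D_n$ and $H_{n,M}$ are $C_Mn^{11}$-Lipschitz. The lemma follows from \eqref{tail} and a union bound over the net. \hfill$\Box$

\medskip
\noi{\it Proof of Lemma \ref{ident}.} Call a time $t\in(n/2,n-2]$ {\it good} if
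$$
|Z_t|\ge a_1/2\qquad\text{and}\qquad\sigma_t+|x_t(1)|+|x_t(2)|\le K .
$$
We have ${\rm cov}(Z_0,Z_k)\le Ck^{2d_2-1}$ and $\E Z_t^2\le C$. So for some $K_1$ and large $n$, with probability at least $1-\eta/3$, the average of $Z_t$ over these times has modulus at least $3a_1/4$ and the average of $Z_t^2$ is at most $K_1$. By the Cauchy--Schwarz inequality, a proportion at least $a_1^2/(16K_1)$ of the times then has $|Z_t|\ge a_1/2$. The expected proportion violating the second condition is at most $C/K^2$. We can therefore fix $K$ so that, with probability at least $1-\eta/2$, there are at least $\kappa n$ good times. Here and below, $\kappa>0$ and $C$ may depend on $\eta$ and change from line to line.

Fix $\vartheta$ and condition on $\F_{t-1}$, with $t$ good. Put $u=r_t$ and $s=Z_{t+2}/\rho$. Let $J$ be the unit interval with left endpoint $(K+1)/c_1$. For $u\in J$ we have $1\le Z_{t+1}\le\sigma_{t+1}\le C$. Since $f$ is positive and continuous, the density of $u$ is at least $\kappa$ on $J$, and the density of $(u,s)$ is at least $\kappa\rho$ on $J\times[-1,1]$. On this rectangle $S_{t+1}\le C$ and $S_{t+2}\le C\rho^2$.

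The differences $\Sigma_i:=S_{t+i}(\vartheta)-S_{t+i}$, $i=1,2$, are polynomials of degree at most $2$ in $(u,s)$. The first depends on $u$ only, with $u^2$-coefficient $c^2-c_0^2$. The second is
$$
\Sigma_2=\Big(\frac c{c_0}\rho s+gu+h\Big)^2-\rho^2s^2+\omega^2-\omega_0^2+(\gamma-\gamma_0)\sigma_{t+1}^2+\gamma\Sigma_1,
\qquad g:=c(2^{d-1}-2^{d_0-1}),
$$
where $h$ is $\F_{t-1}$-measurable. By compactness of $\{\|P\|=1\}$, every polynomial $P$ of degree at most $2$ satisfies $\int_{J\times[-1,1]}\min(1,P^2)\ge\kappa\min(1,\|P\|^2)$. Moreover, $\psi_2(Q)\ge\kappa\min(1,(1/Q-1)^2)$. Hence $\Gamma_t:=\psi_2(Q_{t+1}(\vartheta))+\psi_2(Q_{t+2}(\vartheta))$ satisfies
$$
\E[\Gamma_t|\F_{t-1}]\ge\kappa\rho\min(1,z^2),\qquad z:=\rho^{-1/2}\|\Sigma_1\|+\rho^{-2}\|\Sigma_2\| .
$$

Suppose that $z\le1$, and read off coefficients. From $\Sigma_1$ we get $|c-c_0|\le C\rho^{1/2}z$. The coefficients of $su$ and $s$ in $\Sigma_2$ give $|g|+|h|\le C\rho z$, so $|d-d_0|\le C\rho z$. The coefficient of $u^2$ is $g^2+\gamma c^2-\gamma_0c_0^2$. As $\gamma_0\le\rho^2$, it gives $|\gamma-\gamma_0|\le C\rho^2z$, and so $\gamma\le C\rho^2$. The constant term now gives $|\omega^2-\omega_0^2|\le C\rho^2z$. Thus $\Delta_\rho(\vartheta)\le Cz^2$. It follows that at every good time, whatever $\alpha$ is,
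\begin{equation}\label{drift}
\E[\Gamma_t|\F_{t-1}]\ge\kappa\rho\min(1,\Delta_\rho(\vartheta)).
\end{equation}

The variable $\Gamma_t$ is $\F_{t+1}$-measurable and lies in $[0,2]$, so $\E[e^{-\Gamma_t}|\F_{t-1}]\le\exp(-\E[\Gamma_t|\F_{t-1}]/3)$. Consequently, the sum of $\E[\Gamma_t|\F_{t-1}]/3-\Gamma_t$ over the times of one parity exceeds $y$ with probability at most $e^{-y}$. Apply this with $y=C\log^2n$ to both parities and to all points of the net in the previous proof. Since $\sum\Gamma_t\le2H_{n,2}(\vartheta)$, \eqref{drift} gives the assertion on the net. On $\Omega_n$ both sides of the assertion are $Cn^{11}$-Lipschitz, so it extends to $\V_{q_n}$. \hfill$\Box$

\medskip
\noi{\it Proof of Lemma \ref{occ}.} We have $Z_t=x_{t-1}(1)+c_0|x_{t-1}(0)|\zeta_{t-1}$, and $x_{t-1}(0)\neq0$ a.s.\ by Theorem~\ref{ball}. So the conditional density of $Z_t$ is positive and continuous. Hence, a.s.\ and uniformly in $u$,
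$$
\tau_n^{-1}\E[\varphi(u,Z_0/\tau_n,X_0)|\F_{-2}]\ \to\ p_0\int\varphi(u,z,X_0)\,dz .
$$
By \eqref{I1}, the left side and $p_0$ are dominated by $C/(|x_{-1}(0)|+|x_{-1}(1)|)$. This bound is integrable by Theorem~\ref{ball}. Dominated convergence and the ergodic theorem now prove the lemma with each summand replaced by its conditional expectation given $\F_{t-2}$. The remainder is a sum of martingale differences, with variance $O(1/(n\tau_n))=o(1)$ by \eqref{ball1}. \hfill$\Box$

\medskip
\noi{\it Proof of Theorem \ref{rates}.} Fix $\eta>0$ and take $\rho=\omega_0+\sqrt{\gamma_0}+A\delta_n$ with $A\ge1$. By Lemmas \ref{approx}--\ref{ident}, for large $n$ and with probability at least $1-2\eta$,
$$
\rho\min(1,\Delta_\rho(\widehat\vartheta_n))\le C\delta_n,
$$
where $C$ does not depend on $A$ or $\theta_0$. Choosing $A>C$, we obtain $\Delta_\rho(\widehat\vartheta_n)\le C\delta_n/\rho$. This proves (i).

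Under the null hypothesis, (i) gives $\widehat\omega_n^2+\widehat\gamma_n=O_p(\delta_n^2)$. Under the alternatives in (ii), it gives $(\widehat\omega_n^2+\widehat\gamma_n)/(\omega_0^2+\gamma_0)=1+O_p(A_n^{-1/4})$ uniformly. This proves (ii). \hfill$\Box$

\medskip
\noi{\it Proof of Theorem \ref{lower}.} Write $\omega=\omega_n$. We first show that under $\theta_n$,
\begin{equation}\label{ball2}
\E[\Lambda_t^2\1(|Z_t|\le y)]\le Cy\log(2+1/y),\qquad y\ge\omega,\ y>0 .
\end{equation}
Let $\{\varepsilon_t\}$ and $\{\eta_t\}$ be independent i.i.d.\ standard Gaussian sequences. Let $r_t^0=\varepsilon_tZ_t^0$ be the LARCH process with parameters $a,d,c$. Let $r^1$ be the stationary solution of $r_t^1=\eta_t+\varepsilon_tZ_t^1$, $Z_t^1=\sum_jb_jr_{t-j}^1$, which exists because $B_2<1$. Then $r=r^0+\omega r^1$ satisfies $r_t=\varepsilon_tZ_t+\omega\eta_t$ with $Z=Z^0+\omega Z^1$. Given the past, $r_t$ is $N(0,\omega^2+Z_t^2)$, so $r$ has the law of \eqref{model} under $\theta_n$.

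Given $\{\varepsilon_s\}$, the variable $Z_t^1$ is centred Gaussian. By \eqref{I1}, $\P(|Z_t|\le y\,|\,\{\varepsilon_s\})\le C\min(1,y/|Z_t^0|)$. In obvious notation, $\Lambda_t\le\Lambda_t^0+\omega\Lambda_t^1$. So the left side of \eqref{ball2} is at most
$$C\omega^2+C\,\E\big[(\Lambda_t^0)^2\min(1,y/|Z_t^0|)\big].$$
Summing \eqref{ball1} over dyadic levels of $|Z_t^0|$ gives \eqref{ball2}.

Put $\tau=\kappa v_n$ with $\kappa\le1$. Construct the solutions $r$ and $r'$ for $\theta_n$ and $\theta_n'$ from the same noise $\{\zeta_t\}$. Orthogonality gives
$$
\|r_0'-r_0\|_2\le|\omega'-\omega|+B_2^{1/2}\|r_0'-r_0\|_2+C|d'-d|,
$$
so $\|r_0'-r_0\|_2\le C\tau$. By Doob's inequality, there is $K$, independent of $\kappa$, such that the event
$$
E_0:=\Big\{\sup_{m\ge1}m^{-1/2-\mu}\Big|\sum_{j=0}^{m-1}(r_{-j}'-r_{-j})\Big|\le K\tau\Big\}
$$
has probability at least $3/4$.

Let $\Pi$ and $\Pi'$ be the conditional laws of $(r_1,\dots,r_n)$ and $(r_1',\dots,r_n')$ given $\F_0$. Both have centred Gaussian transitions. Denote their standard deviations, evaluated along the same path $r_1,\dots,r_{t-1}$, by $\sigma_t$ and $s_t$. Apply \eqref{abel} to the weights $j^{d'-1}-j^{d-1}$, and the same summation by parts to the presample values of $r'-r$. This gives $|s_t-\sigma_t|\le C\tau\Lambda_t$ on $E_0$. Put
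$$
H:=\sum_{t=1}^n\E\big[\min(1,(s_t/\sigma_t-1)^2)\,\big|\,\F_0\big].
$$

We claim that $\|\Pi-\Pi'\|_{TV}\le C\sqrt H$. Let $\Pi''$ be the law whose transition uses $s_t$ when $|s_t/\sigma_t-1|\le1/2$, and $\sigma_t$ otherwise. The Kullback--Leibler divergence ${\rm KL}(\Pi\,\|\,\Pi'')$ is at most $CH$. The laws $\Pi'$ and $\Pi''$ agree on the paths along which the second case never occurs, and these paths have $\Pi$-probability at least $1-4H$. Hence $\|\Pi-\Pi'\|_{TV}\le2\|\Pi-\Pi''\|_{TV}+4H$, and Pinsker's inequality proves the claim.

Finally, let $\rho^2=\tau^2+\omega^2$, so that $\rho\ge\kappa(\omega+\underline\delta_n)/2$. By \eqref{ball2} and dyadic summation, for large $n$,
$$
\E[H\1_{E_0}]\le Cn\tau^2\,\E\frac{\Lambda_0^2}{\rho^2+Z_0^2}\le\frac{Cn\tau^2\log n}{\rho}\le C\kappa\,n\underline\delta_n\log n .
$$
If $\omega_n\equiv0$, we use \eqref{ball1} instead and the logarithm disappears. In both cases the bound is $C\kappa$. The distance between the unconditional laws is therefore at most $1/4+C\sqrt\kappa$, which is at most $1/2$ for small $\kappa$. \hfill$\Box$

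\medskip
\noi{\it Proof of Theorem \ref{spur}.} Write $\tau=\tau_n$ and
$$
R_n(u):=R(nu)/\tau=c_0n^{-1/2}\sum_{m\ge0}(u+m/n)^{d_0-1}r_{-m}.
$$
Then $R_n\to\mathcal R$ in law in $C[1/2,1]$. For finite-dimensional convergence, approximate $(u+\cdot)^{d_0-1}$ in $L^2(\R_+)$ by step functions, and apply the invariance principle for square-integrable stationary ergodic martingale differences \cite[Thm.~23.1]{bil}. Tightness follows from $\E\int_{1/2}^1(R_n^2+R_n'^2)\,du\le C$. Let $\overline R_n$ and $V_n$ be defined from $R_n$ as $\overline{\mathcal R}$ and $V$ are from $\mathcal R$.

We shall use the identity
\begin{equation}\label{integral}
\int_\R\psi\Big(\frac{z^2}{(z+h)^2+y^2}\Big)dz=\pi\Big(\frac{h^2}y+y\Big),\qquad y>0 .
\end{equation}
It holds because the terms $Q-1$ and $-\log Q$ of $\psi(Q)$ have principal value integrals $\pi(h^2-y^2)/y$ and $2\pi y$. For $y=0$ and $h\ne0$ the integral is infinite.

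\smallskip
{\it Upper bound.} Let $\vartheta^*=(0,\tau\sqrt{V_n},a_0+\tau\overline R_n,d_0,c_0)$. This point is $\F_0$-measurable and lies in $\V_0$ with probability tending to $1$. With $z_t=Z_t/\tau$,
$$
Q_t(\vartheta^*)=\frac{z_t^2+(n\tau)^{-2}}{(z_t+\overline R_n-R_n(t/n))^2+V_n+(n\tau)^{-2}} .
$$
By tightness, we may restrict to an $\F_0$-event on which $R_n$ lies in a fixed compact set and $V_n$ is bounded away from $0$. On this event,
$$
\psi(Q_t(\vartheta^*))+(Q_t(\vartheta^*)-1)^2\le C\log(1+z_t^{-2}).
$$
By Theorem~\ref{ball}, $\E\phi(z_t)\le C\tau\int\phi$ for every $\phi$ as in \eqref{I1}. Hence the martingale part of $D_n(\vartheta^*)$ has variance $O(n\tau)$. Also, the expected sum of $\psi(Q_t(\vartheta^*))/(n\tau)$ over the times with $|z_t|\notin[\eta,1/\eta]$ tends to $0$ as $\eta\to0$, uniformly in $n$. For $|z_t|\in[\eta,1/\eta]$, the summands are bounded equicontinuous functions of $(t/n,z_t)$, so Lemma~\ref{occ} applies to them uniformly. With \eqref{integral} we obtain
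\begin{equation}\label{upper}
\frac{D_n(\widetilde\vartheta_n)}{n\tau}\le\pi\sqrt{V_n}\,\E p_0+o_p(1).
\end{equation}

{\it Tightness.} Apply Lemmas \ref{conc} and \ref{ident} with $\rho=A\tau$ and $A$ large. By \eqref{upper}, $\Delta_\rho(\widetilde\vartheta_n)<1$ with probability arbitrarily close to $1$. So $\widetilde c_n\to_pc_0$, and the vectors
\begin{equation}\label{vec}
\Big(\frac{\widetilde\omega_n}\tau,\ \frac{\widetilde\gamma_n}{\tau^2},\ \frac{\widetilde d_n-d_0}\tau,\ \frac{\widetilde\alpha_n-a_0\widetilde c_n/c_0}\tau\Big)
\end{equation}
are tight in $\R^3\times[-\infty,\infty]$. Take any subsequence along which \eqref{vec} and $R_n$ converge jointly in law, to $(w,g,k,m)$ and $\mathcal R$. By Skorohod's representation and a further extraction, we may assume that this convergence is almost sure. We may assume the same of $\widetilde c_n\to c_0$, of the remainder in \eqref{upper}, and of the vague convergence of measures given by Lemma~\ref{occ}. We may also assume that, for each integer $M$, the inequality of Lemma~\ref{conc} eventually holds.

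\smallskip
{\it Lower bound.} By \eqref{R}, for constant $\alpha$,
$$
\alpha+c\widetilde Y_t(d)=\frac c{c_0}(Z_t-R(t))+\Big(\alpha-\frac{a_0c}{c_0}\Big)+c\big(\widetilde Y_t(d)-\widetilde Y_t(d_0)\big).
$$
Consider the times at which $(z_t,X_t)$ lies in a fixed compact set disjoint from $\{z=0\}$. Since $\Lambda_{t-1}$ is then bounded, \eqref{abel} gives $\widetilde Y_t(\widetilde d_n)-\widetilde Y_t(d_0)=\tau(k\dot Y_t+o(1))$ uniformly over these times.

If $m$ were infinite, $Q_t(\widetilde\vartheta_n)$ would tend to $0$ at all these times. The range of $z$ can be taken arbitrarily long, so Lemma~\ref{occ} would give $H_{n,2}(\widetilde\vartheta_n)/(n\tau)\to\infty$. This contradicts Lemma~\ref{conc} and \eqref{upper}. Thus $m$ is finite, which proves consistency.

By \eqref{abel}, $|\widetilde Y_{t-j}(\widetilde d_n)|\le Cj\Lambda_{t-1}$ for $1\le j<t$. Together with consistency, this shows that $\widetilde\sigma_{t-1}^2(\widetilde\vartheta_n)=Z_{t-1}^2+o(1)$ at the times considered. Therefore, uniformly over these times,
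$$
\frac1{Q_t(\widetilde\vartheta_n)}=\frac{(z_t+m-\mathcal R(t/n)+c_0k\dot Y_t)^2+w^2+gZ_{t-1}^2}{z_t^2}+o(1).
$$
The function $\psi_M$ is nonnegative and extends continuously to $[0,\infty]$. So Lemmas \ref{conc} and \ref{occ} give a lower bound for $\liminf D_n(\widetilde\vartheta_n)/(n\tau)$. Let the compact set and $M$ increase, and use monotone convergence, \eqref{integral} and \eqref{upper}. We obtain
$$
\frac\pi2\,\E\Big[p_0\Big(\frac{V+(m-\overline{\mathcal R}+c_0k\dot Y_0)^2}{y}+y\Big)\Big]\le\pi\sqrt V\,\E p_0,
\qquad y:=\sqrt{w^2+gZ_{-1}^2}.
$$
Here the expectation is over $(p_0,X_0)$, with $(w,g,k,m)$ and $\mathcal R$ held fixed.

Now $p_0>0$, and $V/y+y\ge2\sqrt V$ with equality only at $y=\sqrt V$. Hence $w^2+gZ_{-1}^2=V$ and $m-\overline{\mathcal R}+c_0k\dot Y_0=0$ almost surely. Neither $Z_{-1}^2$ nor $\dot Y_0$ is constant, so $g=k=0$ and $w=\sqrt V$. Every subsequential limit thus has the asserted law. \hfill$\Box$

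\end{document}
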